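# Sharp Worst-Case Channel Counts for Localized Sampling of Finite Unions of Shift-Invariant Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lu and Do proved a lower bound on the number of channels needed to sample a union of shift-invariant subspaces. We determine how far this bound must be raised when the filters are localized in space. We consider finite unions in $L^2(\mathbb R^d)$ in which the sum of any two subspaces has compactly supported Riesz generators. For every prescribed sampling period, stable sampling with compactly supported filters costs exactly $\lfloor d/2\rfloor$ extra channels in the worst case. With $e<\lfloor d/2\rfloor$ extra channels, the filter energy outside radius $R$ can be made $O(R^{-2e-2})$, and this exponent is optimal in the worst case. If the generators also have compactly supported duals, compactly supported filters with local reconstruction cost exactly $d$ extra channels in the worst case. The example attaining $d$ has $d$ algebraically independent coefficients. Finally, for each fixed union under the same hypotheses, both costs vanish at all sufficiently long periods, so that compactly supported filters attain the Lu–Do rate exactly.**

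***Index Terms*—sampling, union of subspaces, shift-invariant spaces, multidimensional filter banks, finite impulse response, Chern classes.**

## I. Introduction

A practical sampling device looks at a bounded part of its input at a time. Ideally, the reconstruction also looks at a bounded part of the samples. For a single shift-invariant space with compactly supported generators and duals, neither requirement costs anything, since the duals serve as sampling functions.

Lu and Do [1] studied signals that lie in one of several subspaces. They showed that a sampling operator is stable on the union precisely when it is uniformly stable on the sums of two subspaces. A filter bank therefore needs at least $N_{\min}$ channels, where $N_{\min}$ is the largest number of generators required by such a sum. One might expect that if every sum has a localized sampler of this size, then so does the union. Two small examples show otherwise.

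Let $b_1,b_2,b_3$ be orthonormal functions supported in the unit cube. Identify a Laurent polynomial vector $\sum_m a_mz^m$ with the function $\sum_{m,l}a_{m,l}b_l(\cdot-m)$. Consider the three shift-invariant spaces generated, respectively, by

$$g_1=(1,0,0),\qquad g_2=(1,1,0),\qquad g_3=\Big(3,\ \tfrac{1+z_1}{2}+t\,\tfrac{1-z_1}{2},\ 1-z_1^2\Big).$$

Here $N_{\min}=2$. A two-channel bank acts as a $2\times3$ matrix $B(z)$, and wherever it is defined, the ratio

$$\frac{\det(Bg_1,Bg_3)}{\det(Bg_1,Bg_2)}\quad\text{equals }1\text{ at }z_1=1\text{ and }t\text{ at }z_1=-1.\tag{1}$$

*Example 1 (Images):* Let $d=2$ and $t=z_2$. For a stable bank with compactly supported filters, the ratio (1) is continuous and nonzero on the torus $|z_1|=|z_2|=1$. Its winding number in $z_2$ cannot change from $0$ to $1$ as $z_1$ moves. Three channels are therefore needed.

*Example 2 (One-dimensional signals):* Let $d=1$ and $t=2$. If the filters and the inverses on the sums all have finite impulse response (FIR), both determinants are monomials. No monomial equals $1$ at $z_1=1$ and $2$ at $z_1=-1$. Again three channels are needed.

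We find the full extent of these two effects. The table lists the number of extra channels that always suffices and that some union requires. It holds at every prescribed period, for finite unions whose pairwise sums have compactly supported Riesz generators. The last row also assumes compactly supported duals.

| Requirement on the bank | Worst-case excess | Propositions |
|---|---|---|
| Stable, with $\int \lvert x\rvert^{2s}\lvert\psi(x)\rvert^2dx<\infty$ for every filter $\psi$ (given $s\ge0$) | $\min\{\lfloor s\rfloor,\lfloor d/2\rfloor\}$ | 2, 3, 5 |
| Stable, compactly supported | $\lfloor d/2\rfloor$ | 2, 5 |
| Compactly supported, with local reconstruction | $d$ | 2, 6 |

We then prove that, for a fixed union of this kind, the excess is zero at every sufficiently long period (Proposition 8).

Earlier work on shift-invariant unions extends the criteria of [1] to frames [2]. It also attains the lower bound for particular models, such as sparse selections from one Riesz family [3] and multipath signals [4]. Law, Fossum and Do [5] showed that a *generic* FIR system in $d$ variables has an FIR inverse exactly when it has at least $d$ extra channels. Designed systems can do much better than generic ones. Our lower bound of $d$ applies to every design.

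A second related subject is the localization of Wannier functions. There a single space with nonzero Chern classes forces extra generators [6] or an infinite second moment [7]. In our unions, every subspace and every pairwise sum is topologically trivial. The obstruction comes from the way the sums meet.

The upper bounds in Proposition 2 are standard general-position arguments, as in [5], [6]. Our contributions are the matching examples, the decay law for unions, and the long-period result. The proofs borrow averaging at the critical Sobolev exponent from [8], the concentration of singularities on a skeleton from Sobolev approximation theory [9], and the variation of a generic parameter from the theory of algebraic cycles [10]. The closest algebraic counterpart of Proposition 6 that we know is Murthy's obstruction to generating projective modules [11].

Section II formulates the problem, and Section III reduces it to matrices. Section IV treats a prescribed period and Section V a long one. Section VI concludes.

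## II. Problem Formulation

### A. Framework: Filter Banks for Regular Unions

Let $\mathcal X=\bigcup_\gamma\mathcal S_\gamma$ be a finite union of $\mathbb Z^d$-shift-invariant subspaces of the complex space $L^2(\mathbb R^d)$. We list the *pair sums* $\mathcal S_\gamma+\mathcal S_\theta$, including those with $\gamma=\theta$, as $\mathcal V_1,\dots,\mathcal V_P$. Their union is $\mathcal X-\mathcal X$.

*Definition 1 (Regular union):* The union is *regular* if each $\mathcal V_p$ has a Riesz basis formed by the integer shifts of a finite set $\Phi_p$ of compactly supported functions. It is *strongly regular* if each of these bases also has a biorthogonal system formed by the shifts of compactly supported $L^2$ functions. These duals need not lie in $\mathcal V_p$.

Put $N_{\min}=\max_p|\Phi_p|$. A *bank of period* $Q\in\mathbb N$ consists of $\psi_1,\dots,\psi_N\in L^2(\mathbb R^d)$ and produces the samples

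$$Ax=\{\langle x,\psi_\nu(\cdot-Qm)\rangle\}_{1\le\nu\le N,\ m\in\mathbb Z^d}.$$

Throughout, $q=Q^d$. The bound of [1, Proposition 7] reads $N\ge qN_{\min}$, and we call $e=N-qN_{\min}$ the *excess*. We ask two questions.

1) At a given period, what excess do localized filters require?
2) Can a longer period remove the excess altogether?

### B. Geometrical Viewpoint

At each frequency, every pair sum determines a finite-dimensional subspace on which the bank must be injective. Suppose that two of these subspaces coincide along a wall in the frequency domain. We may follow one up to the wall and continue with the other. The bank must be injective on the vector bundle assembled in this way, and that bundle can be twisted although its pieces are trivial.

A longer period aliases many frequencies together. Two different pair sums then disagree at most of the aliases, and the walls disappear.

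## III. Conditions for Localized Sampling

### A. Definitions

As in [1], a bank is *stable* if there are $0<\alpha\le\beta<\infty$ such that $\alpha\|y\|^2\le\|Ay\|^2\le\beta\|y\|^2$ for all $y\in\mathcal X-\mathcal X$.

*Definition 2 (Local sampling):* A bank is *locally invertible* if its filters are compactly supported and there is a radius $R$ with the following property. For every $a\in\mathbb R^d$, two signals in $\mathcal X$ whose samples agree for $|Qm-a|\le R$ agree almost everywhere on the unit ball about $a$.

Write $\mathbb T$ for the unit circle and $\mathbb C_*=\mathbb C\setminus\{0\}$. A *Laurent matrix* is one whose entries are Laurent polynomials in $z_1,\dots,z_d$. By the Nullstellensatz applied to its maximal minors, such a matrix has a Laurent left inverse if and only if it has full column rank everywhere on $\mathbb C_*^d$.

Under the shifts $Q\mathbb Z^d$, the space $\mathcal V_p$ has the $q|\Phi_p|$ generators $\phi(\cdot-r)$, where $\phi\in\Phi_p$ and $r\in\{0,\dots,Q-1\}^d$. Listing them as $\phi_l$, define the Gram matrix

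$$G_p(z)_{\nu l}=\sum_m\langle\phi_l,\psi_\nu(\cdot-Qm)\rangle z^m.\tag{2}$$

It maps the $z$-transform of the coefficients of a signal to that of its samples. By [1, Propositions 2 and 9], a bank is stable if and only if each $G_p$ is essentially bounded above and below on $\mathbb T^d$. The Parseval argument given there holds in any dimension, and using Riesz bases changes only the constants.

*Proposition 1:* For a strongly regular union, a compactly supported bank is locally invertible if and only if every $G_p$ has a Laurent left inverse. Such a bank is stable.

*Proof:* Assume local invertibility. A coefficient of $y\in\mathcal V_p$ is an inner product with a compactly supported dual. It therefore vanishes whenever a certain finite set of samples of $y$ vanishes. By linear algebra, it is a fixed linear combination of those samples. Shifting these formulas gives a Laurent left inverse.

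Conversely, a Laurent left inverse expresses each coefficient through nearby samples. Since the generators are compactly supported, the bank is locally invertible. Stability follows from the compactness of $\mathbb T^d$. ∎

### B. Key Observation

Dilation turns period $Q$ into period $1$, preserves both kinds of regularity, and multiplies $N_{\min}$ by $q$. We may thus describe our constructions for $Q=1$.

Let $\eta_1,\dots,\eta_n$ list the generators of all the pair sums or, in the strongly regular case, all their duals. Let $H_p$ be the Gram matrix (2) for this list of filters. It is a Laurent matrix containing either the Gram matrix of $\Phi_p$ or an identity block. Hence it has full column rank on

$$\Omega=\mathbb T^d\ \text{(regular case)},\qquad \Omega=\mathbb C_*^d\ \text{(strongly regular case)}.\tag{3}$$

For any bounded $N\times n$ matrix function $B(z)=\sum_mB_mz^m$ on $\mathbb T^d$, the filters

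$$\psi_\nu=\sum_{m,l}\overline{(B_m)_{\nu l}}\ \eta_l(\cdot+m)\tag{4}$$

have $G_p=BH_p$. They are compactly supported when $B$ is Laurent. Our task is to find one $B$ that is injective on the ranges of all the $H_p$.

We use the usual principle of *general position*. Suppose each point of a parameter set imposes $c$ independent complex linear conditions on a matrix, varying smoothly or algebraically with the point. If the set is a manifold of real dimension less than $2c$, or a constructible set of complex dimension less than $c$, then almost every matrix satisfies the conditions at no point.

## IV. Sampling with a Prescribed Period

### A. Sufficient Numbers of Channels

*Proposition 2:* At every period, a regular union has a stable, compactly supported bank of excess $\lfloor d/2\rfloor$. A strongly regular union has a locally invertible bank of excess $d$.

*Proof:* Take $Q=1$, $k=N_{\min}$, and a constant $N\times n$ matrix $B$. For $z\in\Omega$ and a nonzero vector $c$, taken up to scale, the equation $BH_p(z)c=0$ imposes $N$ conditions.

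For $\Omega=\mathbb T^d$, the parameters have real dimension at most $d+2k-2$. This is less than $2N$ when $N=k+\lfloor d/2\rfloor$. For $\Omega=\mathbb C_*^d$, they have complex dimension at most $d+k-1$. This is less than $N$ when $N=k+d$. General position gives both claims. ∎

With fewer channels, stability can be kept by giving up decay.

*Proposition 3:* Let $0\le e<\lfloor d/2\rfloor$. At every period, a regular union has a stable bank of excess $e$ such that

$$\int_{|x|>R}|\psi_\nu(x)|^2\,dx=O(R^{-2e-2})\quad\text{for every }\nu.\tag{5}$$

In particular, $\int|x|^{2s}|\psi_\nu|^2<\infty$ for $0\le s<e+1$.

The proof is in the Appendix.

### B. A Family of Unions

For $z,t\in\mathbb C_*$, define the nonzero vectors

$$u_0(z,t)=(1,0),\qquad u_1(z,t)=\Big(\tfrac{1+z}2+t\,\tfrac{1-z}2,\ 1-z^2\Big).$$

They satisfy $u_1=u_0$ at $z=1$ and $u_1=tu_0$ at $z=-1$. Elsewhere they are independent. For $j\ge1$, $\epsilon\in\{0,1\}^j$ and $z,t\in\mathbb C_*^j$, set

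$$v_\epsilon(z,t)=\bigotimes_{i=1}^j u_{\epsilon_i}(z_i,t_i)\in\mathbb C^{2^j}.$$

When two of these tensors are parallel, their ratio has the form $\prod_it_i^{a_i}$ with $a_i\in\{-1,0,1\}$.

Fix $K\ge1$. Write $\mathbb C^n=\mathbb C^{2K-1}\oplus\mathbb C^{2^j}$, and let $f_1,\dots,f_{2K-1}$ be the standard basis of the first summand. Choose real orthonormal functions $b_1,\dots,b_n$ supported in the unit cube. Given $Q$, identify a Laurent vector $\sum_ma_mz^m$ with the function $\sum_{m,l}a_{m,l}b_l(\cdot-Qm)$.

Choose distinct positive integers $c_\epsilon$. Our union consists of $2^j+1$ spaces, each generated by the integer shifts of $K$ functions:

$$\mathcal S_*:\ f_1,\dots,f_K;\qquad \mathcal S_\epsilon:\ f_{K+1},\dots,f_{2K-1},\ v_\epsilon+c_\epsilon f_1.\tag{6}$$

We use two choices of parameters.

- The union $\mathcal X^{\rm st}_{K,Q}$, for $d\ge2$, has $j=\lfloor d/2\rfloor$ and $t_i=z_{j+i}$.
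- The union $\mathcal X^{\rm loc}_{K,Q}$ has $j=d$ and real constants $t_1,\dots,t_d$ that are algebraically independent over $\mathbb Q$. Almost every choice of constants qualifies.

The first union is regular and the second is strongly regular. To see this, it suffices to give generators for each pair sum that are independent at every point of the corresponding set (3).

For a single space this is clear. The sum $\mathcal S_*+\mathcal S_\epsilon$ is generated by the columns of

$$M_\epsilon=[\,f_1,\dots,f_{2K-1},v_\epsilon\,],$$

which are independent. For $\epsilon\ne\epsilon'$, the $K+1$ generators of $\mathcal S_\epsilon+\mathcal S_{\epsilon'}$ can be dependent only if $c_\epsilon/c_{\epsilon'}=\prod_it_i^{a_i}$. In the first case this is excluded by $|t_i|=1$, and in the second by algebraic independence. Both unions thus have $N_{\min}=2K$.

For a bank of period $Q$, let $B(z)$ be its $N\times qn$ Gram matrix against the functions $b_l(\cdot-r)$, $r\in\{0,\dots,Q-1\}^d$. Its Gram matrix on $\mathcal S_*+\mathcal S_\epsilon$ is

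$$B\,\mathbf M_\epsilon,\qquad\text{where }\mathbf M_\epsilon=I_q\otimes M_\epsilon.\tag{7}$$

Both lower bounds rest on the next statement.

*Proposition 4:* Fix $\rho_1,\dots,\rho_j>0$ and an integer $a\ge1$. For $s\in\mathbb T^j$, let $t(s)=(\rho_is_i^a)_{i\le j}$. Suppose that $B(z,s)$ is a continuous $N\times qn$ matrix on $\mathbb T^j\times\mathbb T^j$, and that $B(z,s)\mathbf M_\epsilon(z,t(s))$ has full column rank for all $z,s,\epsilon$. Then $N\ge2Kq+j$.

*Proof:* Over the two-dimensional torus of $(z_i,s_i)$, take the line spanned by $u_0$ when $\operatorname{Im}z_i\ge0$ and by $u_1(z_i,\rho_is_i^a)$ when $\operatorname{Im}z_i\le0$. The two prescriptions agree at $z_i=\pm1$, so they define a line bundle $L_i$.

A nowhere-zero section would equal $h_0u_0$ on one half and $h_1u_1$ on the other. The winding numbers of $h_0$ and $h_1$ in $s_i$ would be independent of $z_i$. Yet they would agree at $z_i=1$ and differ by $a$ at $z_i=-1$. Thus $L_i$ is nontrivial, and its first Chern class $\xi_i$ is nonzero.

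On the product torus, $L=\bigotimes_iL_i$ has first Chern class $\xi=\sum_i\xi_i$. The cohomology is torsion-free, and

$$\xi^j=j!\,\xi_1\cdots\xi_j\ne0.$$

Each fiber of $L$ is spanned by some $v_\epsilon$. Hence $B$ embeds $(\mathbb C^{2K-1}\oplus L)^{\oplus q}$ in the trivial bundle of rank $N$. The quotient has rank $N-2Kq$, and by the Whitney formula its total Chern class is $(1+\xi)^{-q}$. Its $j$th Chern class is therefore

$$(-1)^j\binom{q+j-1}{j}\xi^j\ne0.$$

Chern classes vanish above the rank [12], so $N-2Kq\ge j$. ∎

### C. Minimum Requirement for Stable Sampling

*Proposition 5:* Let $K,Q\ge1$ and $0\le e<\lfloor d/2\rfloor$. Every stable bank of period $Q$ and excess $e$ for $\mathcal X^{\rm st}_{K,Q}$ contains a filter with

$$\int|x|^{2e+2}|\psi_\nu(x)|^2\,dx=\infty.$$

Consequently the exponent in (5) is optimal, and compactly supported filters require excess at least $\lfloor d/2\rfloor$.

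*Proof:* Put $j'=e+1$ and suppose that all the integrals are finite. Since the $b_l$ are compactly supported, the coefficients of the matrix $B$ in (7) satisfy $\sum_m|m|^{2j'}\|B_m\|^2<\infty$. Thus $B$ lies in the Sobolev space $H^{j'}(\mathbb T^d)$. Stability gives a constant $c>0$ with

$$\sigma_{\min}(B\mathbf M_\epsilon)\ge c\quad\text{almost everywhere, for every }\epsilon.\tag{8}$$

Keep only those $\epsilon$ with $\epsilon_i=0$ for $i>j'$. Apart from zero rows, their matrices $\mathbf M_\epsilon$ are those of the construction with $j'$ factors. They depend on only $2j'$ variables. By Fubini's theorem, we can fix the other variables so that $B\in H^{j'}(\mathbb T^{2j'})$ and (8) holds almost everywhere on this slice.

Let $B^\delta(y)$ be the average of $B$ over the ball $D$ of radius $\delta$ about $y$ in the slice. It is continuous in $y$. Sobolev embedding gives $\nabla B\in L^{2j'}$, and Poincaré's inequality gives

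$$\frac1{|D|}\int_D\|B-B^\delta(y)\|\le C\|\nabla B\|_{L^{2j'}(D)}=o(1)\tag{9}$$

as $\delta\to0$, uniformly in $y$. Comparing averages at successive dyadic radii also gives $\sup_y\|B^\delta(y)\|=O(\log(1/\delta))$.

By (9), each $D$ contains a point $y'$ at which (8) holds and $\|B(y')-B^\delta(y)\|=o(1)$. Since $\mathbf M_\epsilon$ is smooth,

$$\|B^\delta(y)\mathbf M_\epsilon(y)-B(y')\mathbf M_\epsilon(y')\|=o(1)+O(\delta\log(1/\delta)).$$

For small $\delta$, the matrix $B^\delta$ therefore satisfies the hypothesis of Proposition 4 with $j'$ factors and $a=\rho_i=1$. This yields $e\ge j'$, a contradiction. ∎

### D. Minimum Requirement for Local Sampling

Proposition 4 uses two real dimensions for each extra channel. To force $d$ channels, we supplement the $d$ frequencies with the $d$ coefficients $t_i$. This is possible because FIR identities persist when algebraically independent coefficients are varied.

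*Proposition 6:* Let $d,K,Q\ge1$. Every locally invertible bank of period $Q$ for $\mathcal X^{\rm loc}_{K,Q}$ has excess at least $d$, however large the supports of its filters are.

*Proof:* By Proposition 1 and (7), there are Laurent matrices $B$ and $R_\epsilon$ such that

$$R_\epsilon(z)B(z)\mathbf M_\epsilon(z,t)=I\quad\text{for every }\epsilon.\tag{10}$$

The field $\mathbb F=\mathbb Q(t_1,\dots,t_d)$ is a field of rational functions in $d$ variables. The coefficients of $B$ and the $R_\epsilon$ generate a finitely generated $\mathbb F$-algebra. By the Nullstellensatz, its quotient by a maximal ideal is a finite extension of $\mathbb F$. Passing to this quotient preserves (10).

By the primitive element theorem, the extension is $\mathbb F[y]/(F)$ for a monic separable polynomial $F(t,y)$, of degree $\ell$ in $y$. All the coefficients are now polynomials in $y$ over $\mathbb F$, and (10) holds modulo $F$.

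Let $h\in\mathbb Q[t]$ be the product of the denominators in these polynomials and in $F$, multiplied by the numerator of the discriminant of $F$. It is nonzero. For any $\tau\in\mathbb C^d$ with $h(\tau)\ne0$, the polynomial $F(\tau,\cdot)$ has $\ell$ distinct roots. Substituting any one of them gives a complex solution of (10) with $\tau$ in place of $t$.

Choose radii $\rho_i>0$ at which one monomial of $h$ exceeds the sum of the others in modulus. For instance, radii $\rho_1\gg\dots\gg\rho_d\gg1$ make the lexicographically largest monomial dominant. Then $h$ has no zero on the torus $|\tau_i|=\rho_i$, and the roots form an $\ell$-sheeted covering of that torus.

Pull the covering back under $s\mapsto(\rho_is_i^{a})_{i\le d}$ with $a=\ell!$. The monodromy of each coordinate circle is raised to the power $\ell!$ and becomes the identity. We can therefore choose a root continuously in $s\in\mathbb T^d$.

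Substituting this root gives a continuous matrix $B(z,s)$. By (10), it satisfies the hypothesis of Proposition 4 with $j=d$. Hence $N\ge2Kq+d$. ∎

## V. Sampling with a Long Period

### A. Well-Separated Pair Sums

The unions above have pair sums that coincide at some frequencies. We now show that no excess is needed when the pair sums differ in sufficiently many dimensions at every frequency. We choose all but $d$ rows of the sampling matrix generically. The remaining kernels turn out to be independent, so the last $d$ rows can handle them simultaneously.

*Proposition 7:* Let $\Omega$ be $\mathbb T^d$ or $\mathbb C_*^d$. Let $H_1,\dots,H_P$ be Laurent matrices of sizes $n\times k_p$, and put $k=\max_pk_p$. Let $U\subset\mathbb C_*^d$ be the set where all of them have full column rank. Assume that:

1) $\Omega\subset U$ and $k\ge2d$;
2) each $k_p$ either equals $k$ or is at most $k-2d$;
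3) $\operatorname{rank}[H_p\ H_{p'}]\ge k+Pd$ on $U$ whenever $p\ne p'$ and $k_p=k_{p'}=k$.

Then there is a $k\times n$ Laurent matrix $B$ such that every $BH_p$ has full column rank on $\Omega$.

*Proof:* Call $p$ *maximal* if $k_p=k$. We claim that almost every constant $(k-d)\times n$ matrix $B_0$ has the following properties at every $z\in U$.

(a) If $p$ is not maximal, $B_0H_p(z)$ is injective.

(b) If $p$ is maximal, $B_0H_p(z)$ is surjective.

(c) The spaces $\ker B_0\cap\operatorname{range}H_p(z)$, for maximal $p$, form a direct sum.

For (a), the equation $B_0H_p(z)c=0$ imposes $k-d$ conditions. Its parameters have dimension $d+k_p-1<k-d$. For (b), the equation $a^TB_0H_p(z)=0$ imposes $k$ conditions. Its parameters have dimension $d+(k-d-1)<k$.

If (c) fails, choose a minimal dependence. It consists of vectors $H_p(z)c_p\in\ker B_0$, for $s$ distinct maximal indices with $2\le s\le P$. These vectors sum to zero and span $s-1$ dimensions, so they impose $(s-1)(k-d)$ conditions on $B_0$. By assumption 3, the possible pairs $(z,(c_p))$, with $(c_p)$ taken up to a common scalar, form a constructible set of dimension at most

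$$d+sk-(k+Pd)-1<(s-1)(k-d).$$

General position proves the claim. Fix such a $B_0$.

For each maximal $p$, we next find a $k\times d$ matrix $Z_p(z)$ whose columns form a basis of $\ker B_0H_p(z)$ throughout $\Omega$.

If $\Omega=\mathbb C_*^d$, then (b) gives $B_0H_p$ a Laurent right inverse. Its kernel is therefore a direct summand of a free module. Finitely generated projective modules over $\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$ are free, by the Laurent version of the Quillen–Suslin theorem [13]. A basis gives a Laurent matrix $Z_p$.

If $\Omega=\mathbb T^d$, then (b) shows that the kernels form a stably trivial bundle of rank $d$. Over a $d$-dimensional finite complex, a stably trivial complex bundle of rank at least $d/2$ is trivial [12, Ch. 9]. This gives a continuous $Z_p$.

Place the matrices $H_pZ_p$ side by side to form $F$. By (c), $F$ has full column rank on $\Omega$. It thus has a left inverse $F^-$, which is Laurent in the first case and continuous in the second. Define

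$$B_1=[\,I_d\ \cdots\ I_d\,]F^-,\qquad B=\begin{pmatrix}B_0\\B_1\end{pmatrix}.$$

Then $B_1H_pZ_p=I_d$ for each maximal $p$. If $BH_pc=0$, the upper rows give $c=Z_pa$ for some $a$, and the lower rows give $a=0$. The other indices are covered by (a).

When $\Omega=\mathbb T^d$, we finally replace $B_1$ by a sufficiently close Laurent approximation. Full column rank persists by compactness. ∎

### B. Existence of Minimum-Rate Banks

*Proposition 8:* Let $\mathcal X\neq\{0\}$ be a regular union with $P$ pair sums, whose generators are supported in a common cube of integer side $\Delta$. For every period

$$Q\ge2(N_{\min}+1)\Delta+2P,\tag{11}$$

there is a stable, compactly supported bank with exactly $Q^dN_{\min}$ channels. If $\mathcal X$ is strongly regular and the cube also contains the supports of the duals, the bank can be chosen locally invertible.

*Proof:* Put $k=N_{\min}$, and take the period-one matrices $H_p$ of Section III-B. Their entries have exponents in $[-\Delta,\Delta]^d$.

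Consider two of them with $k$ columns. If $[H_p\ H_{p'}]$ has rank at most $k$ everywhere, their ranges agree on $\Omega$, and we discard one. For each remaining pair, some minor of order $k+1$ is a nonzero Laurent polynomial. Up to a monomial factor, it is a polynomial of degree at most $D=2(k+1)\Delta$ in each variable. By induction on $d$, such a polynomial is nonzero on at least $(Q-D)^d$ points of any product of $d$ sets of size $Q$.

Now regard each $H_p$ as a system of period $Q$, using the $q$ shifts of every generator and every filter. Denote the resulting polyphase matrix by $H_p^Q$. At $w=(z_1^Q,\dots,z_d^Q)$, the discrete Fourier transform over the $q$ shifts, together with diagonal factors $z^r$, turns $H_p^Q(w)$ into

$$\bigoplus_{\zeta_1^Q=\dots=\zeta_d^Q=1}H_p(\zeta_1z_1,\dots,\zeta_dz_d).$$

The change of basis on the rows is the same for all $p$. Hence the $H_p^Q$ have full column rank on $\Omega$. Wherever they all have full column rank, any two with $qk$ columns satisfy

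$$\operatorname{rank}[H_p^Q\ H_{p'}^Q]\ge qk+(Q-D)^d\ge qk+(2P)^d\ge qk+Pd.$$

The others have at most $qk-q$ columns, and $q\ge2^d\ge2d$.

Proposition 7 therefore gives a Laurent matrix with $qk$ rows. The corresponding filters (4) are compactly supported and form a stable bank. In the strongly regular case, Proposition 1 gives local invertibility. ∎

The linear dependence on $\Delta$ in (11) cannot be improved. For fixed $d$ and $K$, the unions of Section IV-B have a fixed number of subspaces and $\Delta=O(Q)$. Yet they require positive excess at period $Q$, for stable compactly supported sampling when $d\ge2$ and for local sampling when $d\ge1$.

## VI. Conclusions

For regular finite unions, the Lu–Do bound is exact as a sampling rate, even for stable, compactly supported filters. As a channel count at a prescribed period, it must be raised by $\lfloor d/2\rfloor$ in the worst case. Below that excess, each additional channel improves the attainable decay by exactly one Sobolev order. For strongly regular unions, local reconstruction has worst-case excess $d$, and this too vanishes at long periods.

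Two questions remain. Proposition 6 uses algebraically independent coefficients, and for $d\ge2$ we do not know whether rational coefficients can force the same excess. Also, Proposition 8 gives no estimate of the stability ratio or of the filter supports at the minimum rate.

## Appendix

We prove Proposition 3. Take $Q=1$, $k=N_{\min}$, $N=k+e$ and $r=2e+2\le d$. We assign constant matrices to the cells of a fine frequency grid and blend them, leaving singularities only in codimension $r$.

*Choice of the matrices.* Divide the torus into $J^d$ equal cubes, with $J\ge3$. Assign to each cube $\mu$ an $N\times n$ matrix $C_\mu$. Choose all entries independently and uniformly in the complex unit disc.

For a grid vertex $g$ and $\lambda\in[0,1]^d$, let $C_g(\lambda)$ be the multilinear interpolation of the $2^d$ matrices adjacent to $g$. Let $\Lambda$ be the union of the $(r-1)$-dimensional faces of $[0,1]^d$. Call $g$ *bad* if

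$$\|C_g(\lambda)v\|\le\delta$$

for some $p$, some $\lambda\in\Lambda$, and some unit vector $v\in\operatorname{range}H_p(g)$.

For fixed $(\lambda,v)$, one interpolation weight is at least $2^{-d}$ and one coordinate of $v$ has modulus at least $n^{-1/2}$. Thus $C_g(\lambda)v$ has a uniformly bounded density on $\mathbb C^N$. Its norm is $O(\delta)$ with probability $O(\delta^{2N})$.

Up to the phase of $v$, the pairs $(\lambda,v)$ have a $\delta$-net of size

$$O\big(\delta^{-(r-1)-(2k-2)}\big)=O(\delta^{1-2N}).$$

The map $(\lambda,v)\mapsto C_g(\lambda)v$ is uniformly Lipschitz. Hence $g$ is bad with probability $O(\delta)$, uniformly in $g$ and $J$.

Each bad event is independent of the family of all but at most $3^d$ of the others. The Lovász local lemma [14] shows that they can all be avoided once their probabilities are at most $1/(4\cdot3^d)$. This holds for a fixed $\delta>0$ that does not depend on $J$.

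Now choose $J$ so large that the variation of each $H_p$ over a cube is sufficiently small compared with $\delta$. Fix matrices with no bad vertex. There is then a constant $c>0$ such that

$$\sigma_{\min}\big(C_g(\lambda)H_p(\omega)\big)\ge c\tag{12}$$

for all $p$, all $\lambda\in\Lambda$, and all frequencies $\omega$ in a cube adjacent to $g$.

*Blending.* Rescale the frequencies so that the cubes are $\mu+[0,1]^d$, $\mu\in\mathbb Z^d$, and extend $C_\mu$ periodically. Let $\Sigma$ be the set of points with at least $r$ integer coordinates. Away from $\Sigma$, define

$$h_I(\omega)=\sum_{i\in I}\sin^2(\pi\omega_i),\qquad \rho(\omega)=\Big(\sum_{|I|=r}h_I(\omega)^{-1}\Big)^{-1/2}.$$

The function $\rho$ is comparable to the distance from $\Sigma$, and $\rho^2\le h_I\le r$ for every $I$. From $|\partial^\alpha h_I|\le C_\alpha h_I^{1-|\alpha|/2}$, the chain rule gives $|\partial^\alpha\rho|\le C'_\alpha\rho^{1-|\alpha|}$.

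Put $\tau=\rho/(4\sqrt r)\le1/4$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define the bounded periodic matrix

$$B(\omega)=\sum_{\mu\in\mathbb Z^d}C_\mu\prod_{i=1}^d\left[\chi\Big(\frac{\omega_i-\mu_i}{\tau(\omega)}\Big)-\chi\Big(\frac{\omega_i-\mu_i-1}{\tau(\omega)}\Big)\right].$$

Blending occurs in coordinate $i$ only if $\operatorname{dist}(\omega_i,\mathbb Z)<\tau$. If this held for a set $I$ of $r$ coordinates, we would have $h_I<r\pi^2\tau^2<\rho^2$, which is impossible. Hence $B(\omega)=C_g(\lambda)$ for a nearest vertex $g$ and some $\lambda\in\Lambda$. By (12), the filters (4) form a stable bank.

*Decay.* The chain rule gives $\|\partial^\alpha B\|=O(\rho^{-|\alpha|})$. Fix an integer $a>r/2$. The $a$th finite difference with step $h$ then satisfies

$$\|D_h^aB(\omega)\|\le C\min\{1,|h|/\rho(\omega)\}^a.$$

Within one period, the set $\{\rho\le u\}$ has measure $O(u^r)$. Summing over dyadic values of $u$ gives $\|D_h^aB\|_{L^2}^2=O(|h|^r)$.

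Return to the original frequency scale, apply Parseval's identity, and average over $|h|\le1/R$. This yields

$$\sum_{|m|\ge R}\|B_m\|^2=O(R^{-r}).$$

Since the functions $\eta_l$ in (4) are compactly supported, (5) follows. ∎

## References

[1] Y. M. Lu and M. N. Do, "A theory for sampling signals from a union of subspaces," *IEEE Trans. Signal Process.*, vol. 56, no. 6, 2008.

[2] M. Anastasio and C. Cabrelli, "Sampling in a union of frame generated subspaces," *Sampl. Theory Signal Image Process.*, vol. 8, no. 3, 2009.

[3] Y. C. Eldar, "Compressed sensing of analog signals in shift-invariant spaces," *IEEE Trans. Signal Process.*, vol. 57, no. 8, 2009.

[4] K. Gedalyahu and Y. C. Eldar, "Time-delay estimation from low-rate samples: A union of subspaces approach," *IEEE Trans. Signal Process.*, vol. 58, no. 6, 2010.

[5] K. L. Law, R. M. Fossum, and M. N. Do, "Generic invertibility of multidimensional FIR filter banks and MIMO systems," *IEEE Trans. Signal Process.*, vol. 57, no. 11, 2009.

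[6] D. Auckly and P. Kuchment, "On Parseval frames of exponentially decaying composite Wannier functions," *Contemp. Math.*, vol. 717, 2018.

[7] D. Monaco, G. Panati, A. Pisante, and S. Teufel, "Optimal decay of Wannier functions in Chern and quantum Hall insulators," *Commun. Math. Phys.*, vol. 359, 2018.

[8] H. Brezis and L. Nirenberg, "Degree theory and BMO; Part I: Compact manifolds without boundaries," *Selecta Math.*, vol. 1, 1995.

[9] P. Bousquet, A. C. Ponce, and J. Van Schaftingen, "Strong density for higher order Sobolev spaces into compact manifolds," *J. Eur. Math. Soc.*, vol. 17, 2015.

[10] S. Bloch and V. Srinivas, "Remarks on correspondences and algebraic cycles," *Amer. J. Math.*, vol. 105, 1983.

[11] M. P. Murthy, "Zero cycles and projective modules," *Ann. of Math.*, vol. 140, 1994.

[12] D. Husemoller, *Fibre Bundles*, 3rd ed. New York: Springer, 1994.

[13] R. G. Swan, "Projective modules over Laurent polynomial rings," *Trans. Amer. Math. Soc.*, vol. 237, 1978.

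[14] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Hoboken, NJ: Wiley, 2016.
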